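\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{An Order Barrier for the Higher-Order Calculus of Variations on Finite Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how closely the extremals of a smooth scalar variational problem of order $r\ge2$, with positive Legendre coefficient, can be approximated by regular extremals of an arbitrary nabla problem of the same order on a fine time scale with $N+1$ points. The error includes divided differences up to order $r-2$ and first derivatives with respect to the initial data. For $r=1$ the extremals can be reproduced exactly. For $r\ge2$ we prove that the best error has exact order $N^{-2}$, unless the extremals also solve a companion problem of order $r+1$. On quasi-uniform time scales we obtain a necessary and sufficient condition for a better rate. If $r\ge6$, or if the Legendre coefficient does not involve derivatives, the equations satisfying it reduce to polynomials in a Sturm--Liouville operator and to $z''''+z'z''=0$. Finally, for large $N$, the polynomials of degree less than $2r$ are regular extremals of some problem of order $r$ if and only if the time scale is a possibly degenerate elliptic lattice.
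\end{abstract}

\end{frontmatter}


\section{Introduction}

Hilger \cite{Hilger} introduced time scales in order to treat differential and difference equations by a single calculus, and Bohner \cite{Bohner} carried this programme over to first-order variational problems. Problems of order $r$ were then studied by Ferreira and Torres \cite{FT} with delta derivatives, and by Martins and Torres \cite{MT} with nabla derivatives. The nabla problem is
\begin{equation}
\label{P}\tag{P}
\int_{\sigma^{r-1}(a)}^{b}
\widetilde L\bigl(t,y^{\rho^r}(t),y^{\rho^{r-1}\nabla}(t),\ldots,y^{\nabla^r}(t)\bigr)\nabla t
\longrightarrow\mathrm{extr},
\end{equation}
with $y,\ldots,y^{\nabla^{r-1}}$ prescribed at $\sigma^{r-1}(a)$ and at $b$. For $r\ge2$ it is considered in \cite{MT} under the hypothesis
\begin{equation}
\label{H}\tag{H}
\rho(t)=a_1t+a_0,\qquad a_1>0 .
\end{equation}

\begin{theorem}[\cite{MT}]
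Assume \eqref{H}. Along a sufficiently smooth weak local extremizer of \eqref{P}, with $\widetilde L$ sufficiently smooth,
$$
\sum_{i=0}^r(-1)^ia_1^{-i(i-1)/2}\,\widetilde L_{u_i}^{\nabla^i}=0
\quad\mbox{on }[a,b]_{\kappa^{2r}} .
$$
\end{theorem}

For $\widetilde L=u_r^2$ this equation is $y^{\nabla^{2r}}=0$. Its solutions are the polynomials of degree less than $2r$, so the discrete and the continuous problem have the same extremals. Ferreira, Malinowska and Torres \cite{FMT} later obtained an Euler-Lagrange equation in integral form, for the problem without shifts, on any time scale. That result does not say how its solutions relate to the classical ones. The question remains: \emph{how faithfully can a variational problem on a time scale represent a classical problem of the same order?} At first order the answer goes back to Hamilton and Jacobi.

\begin{theorem}[\textrm{cf.} \cite{MW}]
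\label{thm:first}
Let $y_\ast$ be an extremal on $[a,b]$ of a smooth Lagrangian $L(t,u_0,u_1)$ with $L_{u_1u_1}>0$. On every sufficiently fine finite time scale from $a$ to $b$ there is a first-order problem whose extremals near $y_\ast$ are the restrictions of the classical ones.
\end{theorem}

For $r\ge2$, problem \eqref{P} on a finite time scale is the scalar case of the higher-order discrete mechanics of \cite{BLM}. Colombo, Ferraro and Mart\'{\i}n de Diego \cite{CFM} obtained an analogue of Theorem~\ref{thm:first} by leaving this framework: they attach $r$ independent unknowns to each time. We know of no earlier result showing that such a change is forced. We prove that in general it is, and we describe the exceptions.

Our results concern scalar problems with $r\ge2$ and $L_{u_ru_r}>0$, and time scales with $N+1$ points. The Lagrangian $\widetilde L$ has order $r$ and is only required to be $C^2$ and nondegenerate. Errors are measured on divided differences up to order $r-2$, together with their first derivatives with respect to the initial data.

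\begin{enumerate}
\item An error $O(N^{-2})$ is always attainable. No choice of $\widetilde L$ and of a fine time scale does better, unless $L$ has a \emph{companion} of order $r+1$ (Definition~\ref{def:comp}). On quasi-uniform time scales the barrier is broken exactly when there is a companion with positive weight, and then $O(N^{-4})$ is attainable (Theorem~\ref{thm:barrier}).

\item If $r\ge6$, or if $L_{u_ru_r}$ depends only on $(t,u_0)$, we list all Lagrangians with a companion of positive weight. Up to changes of variables only one of them has a nonlinear Euler-Lagrange equation. It is the stationary Korteweg--de Vries equation for $z'$, namely $z''''+z'z''=0$ (Theorem~\ref{thm:class}).

\item For $L=u_r^2$ and large $N$, zero error is attainable exactly when $F(t,\rho(t))=0$ for some nonzero symmetric biquadratic polynomial $F$ (Theorem~\ref{thm:exact}). Thus a restriction on the time scale is needed for exactness, but the right one is weaker than \eqref{H}.
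\end{enumerate}

The sequences in the third result are the elliptic lattices of Spiridonov and Zhedanov \cite{SZ} and Magnus \cite{Magnus}, together with their degenerations. A variational calculus on the $q$-nonuniform lattices among them was developed by Bangerezako \cite{Bangerezako}. Our proofs use several known ideas: the discrete symplectic form \cite{BLM,MW}, modified Lagrangians \cite{Vermeeren}, the correspondence between closed two-forms and Lagrangians \cite{AT}, commuting differential operators \cite{BC}, the symbolic method for differential polynomials \cite{SW}, and the elliptic uniformization behind Poncelet's porism \cite{GH}.

Section~\ref{sec:pr} fixes the notation and describes the discrete and continuous symplectic structures. In Section~\ref{sec:mr} we construct approximations (\S\ref{sub:con}), prove the barrier (\S\ref{sub:bar}), classify its exceptions (\S\ref{sub:cla}), and determine the exact time scales (\S\ref{sub:exa}). The $q$-lattices appear as examples in Corollary~\ref{cor:q}.


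\section{Preliminary results}
\label{sec:pr}

Fix $r\ge2$ and a real interval $I=[a,b]$. All time scales are finite:
$$
\mathbb T=\{a=t_0<t_1<\cdots<t_N=b\},\qquad N\ge3r .
$$
We write $y_k=y(t_k)$. For $k\ge1$ we have $\rho(t_k)=t_{k-1}$, $\nu(t_k)=t_k-t_{k-1}$ and $y^\nabla(t_k)=(y_k-y_{k-1})/\nu(t_k)$. Put $h=\max\nu$. A sequence of time scales is \emph{quasi-uniform} if $N\to\infty$ and $h/\min_{k\ge1}\nu(t_k)$ stays bounded.

Divided differences are given by the Hermite--Genocchi formula \cite{deBoor}:
\begin{equation}
\label{HG}
n!\,f[t_k,\ldots,t_{k+n}]=\int f^{(n)}(\lambda_0t_k+\cdots+\lambda_nt_{k+n})\,d\lambda ,
\end{equation}
where $d\lambda$ is the uniform probability on the simplex $\lambda_i\ge0$, $\sum\lambda_i=1$.

The number $y^{\rho^{r-i}\nabla^i}(t_k)$ is a linear combination of $y_{k-r},\ldots,y_{k-r+i}$ whose last coefficient is not zero. Hence, with or without \eqref{H}, the functionals in \eqref{P} are precisely the sums
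\begin{equation}
\label{sum}
S(y)=\sum_{k=r}^N\Lambda_k(y_{k-r},\ldots,y_k),
\end{equation}
and the boundary conditions fix the first $r$ and the last $r$ values of $y$. We assume that the $\Lambda_k$ are $C^2$ on open sets, and write $S_{ij}=\partial^2S/\partial y_i\partial y_j$.

\begin{definition}
A function $y$ is an \emph{extremal} of \eqref{P} if $\partial S/\partial y_k=0$ for $r\le k\le N-r$. It is \emph{regular} if moreover $S_{k,k+r}\ne0$ at $y$ for $0\le k\le N-r$.
\end{definition}

Regularity means that the linearized Euler-Lagrange equation is a recurrence of order exactly $2r$. For a skew matrix $B$ we write $B(v,z)=v^TBz$, and we identify fields of skew matrices with two-forms.

\begin{lemma}
\label{lem:disc}
Let $\tilde y_\theta$ be a $C^1$ family of regular extremals of \eqref{P}, with $\theta$ in a ball of $\mathbb R^{2r}$. Suppose that the vectors $\tilde\gamma_k=\partial_\theta\tilde y_\theta(t_k)$ span $\mathbb R^{2r}$ for each $\theta$. Then there is a continuous nondegenerate two-form $\Omega$ on the ball, closed in the sense of distributions, such that
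\begin{equation}
\label{iso}
\Omega^{-1}(\tilde\gamma_j,\tilde\gamma_k)=0\qquad\mbox{whenever }|j-k|<r .
\end{equation}
\end{lemma}

\begin{proof}
For $r-1\le k\le N-r$ put, along the family,
$$
\Omega_k=\sum_{i\le k<j}S_{ij}\,dy_i\wedge dy_j
=\sum_{i\le k}dy_i\wedge d\Bigl(\sum_{l>k}\frac{\partial\Lambda_l}{\partial y_i}\Bigr).
$$
The second expression shows that $\Omega_k$ is closed. Also $\Omega_k-\Omega_{k-1}=dy_k\wedge d(\partial S/\partial y_k)=0$, so $\Omega=\Omega_k$ does not depend on $k$.

The relations $\sum_jS_{kj}\tilde\gamma_j=0$ and regularity show that any $2r$ consecutive vectors $\tilde\gamma_j$ form a basis. With $\Gamma=(\tilde\gamma_{k-r+1},\ldots,\tilde\gamma_{k+r})$ we have
$$
\Omega=\Gamma\begin{pmatrix}0&C\\-C^T&0\end{pmatrix}\Gamma^T,
$$
where $C$ is triangular with diagonal entries $S_{i,i+r}\ne0$. Thus $\Omega$ is invertible, and both diagonal blocks of $\Gamma^T\Omega^{-1}\Gamma$ vanish. Since $N\ge3r$, these blocks cover all pairs in \eqref{iso}.
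\end{proof}

We turn to the classical problem. Let $D=\partial_t+\sum u_{i+1}\partial_{u_i}$ be the total derivative and $E(L)=\sum(-D)^iL_{u_i}$ the Euler-Lagrange expression. Throughout:
\begin{enumerate}
\item $y_\ast$ is a smooth solution of $E(L)=0$ on $I$;
\item $L(t,u_0,\ldots,u_r)$ is $C^\infty$ \emph{near $y_\ast$}, that is, in a thin tube around the graph of $(y_\ast,y_\ast',\ldots,y_\ast^{(r)})$;
\item the Legendre coefficient $A=L_{u_ru_r}$ is positive.
\end{enumerate}
Let $y_\theta$ be the extremal with initial data $\theta=(y(a),\ldots,y^{(2r-1)}(a))$. The letter $U$ denotes a small closed ball centred at the data of $y_\ast$. The components of $\gamma=\partial_\theta y_\theta$ form a fundamental system of Jacobi fields. For a skew matrix $B$ set
$$
B_{ij}(t)=B\bigl(\gamma^{(i)}(t),\gamma^{(j)}(t)\bigr).
$$

\begin{lemma}
\label{lem:cont}
\begin{enumerate}
\item If $B_{i,i+1}\equiv0$ for $0\le i<m$, then $B_{ij}\equiv0$ for $i+j\le2m$, and $B_{ij}=(-1)^{i-m}B_{m,m+1}$ for $i+j=2m+1$.
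\item There is a smooth symplectic form $\Omega^0$ on $U$ whose inverse $B^0$ satisfies $B^0_{i,i+1}\equiv0$ for $i\le r-2$, and $B^0_{r-1,r}=1/A$.
\item For fixed $\theta$, every skew $B$ with $B_{i,i+1}\equiv0$ for $i\le r-2$ is a multiple of $B^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $B_{ij}'=B_{i+1,j}+B_{i,j+1}$. If all entries with $i+j=n-1$ vanish identically, those with $i+j=n$ are therefore equal up to alternating signs. Since $B_{ii}=0$, item 1 follows by induction.

In Ostrogradsky's canonical variables $q_i=y^{(i)}$, $p_i$ ($0\le i<r$), where $p_{r-1}=L_{u_r}$, the Euler-Lagrange equation is Hamiltonian. Let $B^0$ be the Poisson matrix in the coordinates $\theta$. The flow is canonical, so $B^0_{ij}(t)=\{y^{(i)},y^{(j)}\}$ can be computed in the canonical variables at time $t$. This bracket vanishes for $i,j<r$, and $\{q_{r-1},y^{(r)}\}=\partial y^{(r)}/\partial p_{r-1}=1/A$. This proves item 2.

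If $B$ is as in item 3, the Jacobi field $t\mapsto B(\gamma(s),\gamma(t))$ has a zero of order at least $2r-1$ at $s$. Hence it equals $f(s)B^0(\gamma(s),\gamma(t))$ for some number $f(s)$. The last factor is nonzero when $|t-s|>0$ is small, so skew symmetry forces $f$ to be constant.
\end{proof}

We also need Ne\v{c}as' inequality \cite[Chapter~I, \S2]{GR}: on a ball, every $\phi\in L^2$ with zero mean satisfies
\begin{equation}
\label{necas}
\|\phi\|_{L^2}\le C\,\|d\phi\|_{H^{-1}} .
\end{equation}


\section{Main results}
\label{sec:mr}

For a scalar or vector function on $\mathbb T$ put
$$
\|f\|=\max_{0\le i\le r-2}\ \max_k\,\bigl|f[t_k,\ldots,t_{k+i}]\bigr| .
$$
When $r=2$ this is the maximum norm.

\begin{definition}
A \emph{model} of $L$ over $U$ consists of a time scale $\mathbb T$, a problem \eqref{P} of order $r$ on $\mathbb T$, and a $C^1$ family $\tilde y_\theta$, $\theta\in U$, of its regular extremals. The \emph{error} of the model is
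$$
\varepsilon=\max_{\theta\in U}\bigl(\|\tilde y_\theta-y_\theta\|+\|\partial_\theta(\tilde y_\theta-y_\theta)\|\bigr).
$$
\end{definition}

\begin{remark}
No relation between $\widetilde L$ and $L$ is assumed. The Lagrangian $\widetilde L$ and the boundary values of $\tilde y_\theta$ may depend in any way on $L$ and on the whole time scale.
\end{remark}

\begin{definition}
\label{def:comp}
A \emph{companion} of $L$ is a smooth Lagrangian $M(t,u_0,\ldots,u_{r+1})$, defined near $y_\ast$, such that all extremals of $L$ near $y_\ast$ are extremals of $M$ and
$$
M_{u_{r+1}u_{r+1}}=w(t)\,L_{u_ru_r},\qquad t\in I,
$$
for a smooth function $w\ge0$, $w\not\equiv0$. We call $w$ the \emph{weight}.
\end{definition}

\begin{remark}
\label{rem:change}
By a \emph{change of variables} we mean a diffeomorphism $\hat t=\hat t(t)$, $z=z(t,y)$ near the graph of $y_\ast$, with $\hat t\,'>0$, applied to the actions. It multiplies the Legendre coefficient of a Lagrangian of order $m$ by $(\hat t\,')^{2m-1}z_y^{-2}$. Companions therefore go to companions, and the weight becomes $(\hat t\,')^2w$. In particular, a positive weight can be made equal to $1$ by a change of time.
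\end{remark}


\subsection{Models of orders two and four}
\label{sub:con}

\begin{proposition}
\label{prop:con}
For small $U$ there are models on equally spaced time scales with $\varepsilon=O(N^{-2})$. If $L$ has a companion with positive weight, there are quasi-uniform models with $\varepsilon=O(N^{-4})$.
\end{proposition}

\begin{proof}
Suppose first that $M$ is a companion with $w=1$, and take $t_k=a+kh$. For $0\le i\le r$, let $Y_iy(x)$ be the $i$th derivative at $x$ of the polynomial of degree at most $r$ that interpolates $y$ at the points $x+(j-r/2)h$, $0\le j\le r$.

By Newton's formula and \eqref{HG}, $Y_iy(x)$ is a sum of terms $h^{j-i}\int y^{(j)}(x+hs)\,d\mu_{ij}(s)$, $i\le j\le r$, with fixed compactly supported signed measures $\mu_{ij}$. The formal adjoint $Y_i^\ast$ has the same form. Both operators thus depend smoothly on $h$ through $h=0$. Since $Y_i$ is even in $h$ and exact on polynomials of degree $r$,
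$$
Y_iy=y^{(i)}+\kappa_ih^2y^{(i+2)}+O(h^4),
\qquad \kappa_i=0\ \ (i\le r-2),\qquad \kappa_r=\frac r{24}.
$$
The last value is that of the $r$th central difference quotient.

Integrate $L_{u_r}u_{r+2}$ by parts in the Lagrangian
$$
\kappa_rL_{u_r}u_{r+2}+\kappa_{r-1}L_{u_{r-1}}u_{r+1}+\frac r{12}M .
$$
The terms in $u_{r+1}^2$ cancel. What remains is affine in $u_{r+1}$, so it equals $-G(t,u_0,\ldots,u_r)$, for some $G$, up to a total derivative. Define
$$
\Lambda_k=(L+h^2G)\bigl(x,Y_0y(x),\ldots,Y_ry(x)\bigr),\qquad x=t_k-rh/2 .
$$
For $r\le k\le N-r$ we have $\partial S/\partial y_k=\mathcal E_hy(t_k)$, where
$\mathcal E_hy=\sum_iY_i^\ast(L+h^2G)_{u_i}$
is the variational derivative of $\int(L+h^2G)(x,Y_0y,\ldots,Y_ry)\,dx$. Expanding in $h$ gives
\begin{equation}
\label{modified}
\mathcal E_hy=E(L)-\frac r{12}h^2E(M)+O(h^4).
\end{equation}
Hence $\mathcal E_hy_\theta$ and its $\theta$-derivative are $O(h^4)$.

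Let $Z_i^k$ be the $i$th forward difference quotient of $y$ at $t_k$. The values $y_k,\ldots,y_{k+2r}$ are those of the polynomial
$$
\sum_{i=0}^{2r}\frac{Z_i^k}{i!}\prod_{0\le j<i}(t-t_k-jh).
$$
So $\mathcal E_hy(t_{k+r})$ is a smooth function of $(h,t_k,Z_0^k,\ldots,Z_{2r}^k)$, equal to $E(L)$ at $h=0$. As $A>0$, the implicit function theorem lets us solve for $Z^k_{2r}$. The Euler-Lagrange equation becomes
$$
Z^{k+1}=Z^k+h\,\Phi(h,t_k,Z^k),\qquad Z^k=(Z^k_0,\ldots,Z^k_{2r-1}),
$$
with $\Phi$ smooth. The samples of $y_\theta$ satisfy this recursion with a defect that is $O(h^5)$ in $C^1(U)$. Let $\tilde y_\theta$ solve it exactly, with the same first $2r$ values as $y_\theta$. The discrete Gronwall inequality, applied to the recursion and to its $\theta$-derivative, shows that $\tilde y_\theta$ exists on $\mathbb T$ for small $h$ and that $\varepsilon=O(h^4)$. These extremals are regular because $S_{k,k+r}=(-1)^rh^{-2r}(A+O(h))$.

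For a general positive weight, perform the construction in the time $\hat t$ of Remark~\ref{rem:change}. The resulting time scales are quasi-uniform in $t$, and the class of sums \eqref{sum} is unchanged. On any $r-1$ consecutive points the error agrees with a polynomial in $\hat t$ whose coefficients are $O(h^4)$. By \eqref{HG}, its divided differences in $t$ are also $O(h^4)$.

Without a companion, take $G=0$. Then $\mathcal E_hy=E(L)+O(h^2)$, and the same argument gives $\varepsilon=O(h^2)$.
\end{proof}


\subsection{The order barrier}
\label{sub:bar}

The next proposition is the central step. It extracts a Lagrangian of order $r+1$ from the difference between the discrete and the continuous symplectic forms.

\begin{proposition}
\label{prop:nec}
Suppose that a sequence of models over $U$ satisfies $h\to0$ and $N^2\varepsilon\to0$. Then $L$ has a companion. If the sequence is quasi-uniform, the weight can be taken positive.
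\end{proposition}

\begin{proof}
We omit the index of the sequence. All estimates are uniform in $\theta\in U$, and $c$, $C$ denote positive constants.

\emph{Step 1: a measure determined by the time scales.}
Put $n=r-2$, $\ell_k=t_{k+n+1}-t_k$ and $X_k(\lambda)=\sum_{i=0}^n\lambda_it_{k+i}$. For $0\le k\le N-n-1$ let
$$
m_k=\frac16\iint\bigl(X_{k+1}(\lambda')-X_k(\lambda)\bigr)^3\,d\lambda\,d\lambda' .
$$
A cyclic permutation of coordinates shows that $X_{k+1}(\lambda')$ has the same distribution as $X_k(\lambda')+\lambda_0'\ell_k$. The integral of $(X_k(\lambda')-X_k(\lambda))^3$ is zero, and $(x+d)^3-x^3\ge d^3/4$ for $d\ge0$. Therefore $c\ell_k^3\le m_k\le\ell_k^3$.

The sum $\Theta=\sum m_k$ consequently satisfies $c\max(N^{-2},h^3)\le\Theta\le Ch^2$. In particular,
\begin{equation}
\label{small}
\varepsilon+N\varepsilon^2+h^4=o(\Theta).
\end{equation}
After passing to a subsequence, the probability measures with mass $m_k/\Theta$ at $t_k$ converge weakly to a probability measure $\mu$ on $I$. It does not depend on $\theta$. In the quasi-uniform case $\mu\ge c\,dt$.

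\emph{Step 2: consequences of \eqref{iso}.}
The vectors $\gamma(t)$, $t\in I$, span $\mathbb R^{2r}$. By compactness of $U$, so do the $\tilde\gamma_k$ once $h$ and $\varepsilon$ are small. Let $\Omega$ be given by Lemma~\ref{lem:disc}. Using the Euclidean inner product of matrices, write
$$
B=\frac{\Omega^{-1}}{|\Omega^{-1}|}=\kappa B^0+B^1,\qquad B^1\perp B^0,
\qquad \delta=|B^1|,\qquad \tau=\delta+\Theta .
$$

Let $0\le i\le r-3$. By \eqref{iso} and the definition of $\varepsilon$,
$$
B\bigl(\gamma[t_k,\ldots,t_{k+i}],\gamma[t_k,\ldots,t_{k+i+1}]\bigr)=O(\varepsilon).
$$
Lemma~\ref{lem:cont} gives $B^0(\gamma^{(i)}(s),\gamma^{(i+1)}(t))=O(|t-s|^{2r-2-2i})$, and the exponent is at least $4$. It follows from \eqref{HG} and \eqref{small} that, on all of $I$,
\begin{equation}
\label{low}
B^1_{i,i+1}=O(\varepsilon+h^4+\delta h)=o(\tau),\qquad 0\le i\le r-3 .
\end{equation}

The entry $i=n$ requires a summation. Put
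$$
g_k=n!\,\gamma[t_k,\ldots,t_{k+n}],\qquad g_k+e_k=n!\,\tilde\gamma[t_k,\ldots,t_{k+n}].
$$
Then $e_k=O(\varepsilon)$ and $g_{k+1}-g_k=\frac{\ell_k}{n+1}\bigl(\gamma^{(n+1)}(t_k)+O(h)\bigr)$. By \eqref{iso},
\begin{align*}
0&=B(g_k+e_k,g_{k+1}+e_{k+1})\\
&=B(g_k,g_{k+1})+B(g_{k+1},e_{k+1})-B(g_k,e_k)+O(\varepsilon\ell_k+\varepsilon^2).
\end{align*}
Lemma~\ref{lem:cont} yields
$B^0(\gamma^{(n)}(s),\gamma^{(n)}(t))=-(t-s)^3/(6A(s))+O(|t-s|^4)$,
where $A$ is evaluated along $y_\theta$. Hence
$$
B^0(g_k,g_{k+1})=-\frac{m_k}{A(t_k)}+O(\ell_k^4),\qquad
B^1(g_k,g_{k+1})=\frac{\ell_k}{n+1}\bigl(B^1_{n,n+1}(t_k)+O(\delta h)\bigr).
$$
Sum over $t_k\le x$. The terms $B(g_k,e_k)$ telescope. The numbers $\ell_k/(n+1)$ are the increments of the means $(t_k+\cdots+t_{k+n})/(n+1)$, so the terms with $B^1$ form a Riemann sum. Uniformly in $x\in I$,
\begin{equation}
\label{top}
\int_a^xB^1_{n,n+1}\,dt-\kappa\sum_{t_k\le x}\frac{m_k}{A(t_k)}
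=O(\varepsilon+N\varepsilon^2+h\tau)=o(\tau).
\end{equation}

\emph{Step 3: the first correction to the symplectic form.}
Attach to each model an arbitrary point of $U$. Every subsequence has a further subsequence along which these points converge to some $\theta$ and, at these points, $B^1/\tau\to\bar B$, $\Theta/\tau\to\bar\Theta$ and $\kappa\to\bar\kappa$. Then $\bar B\perp B^0$ and $|\bar B|+\bar\Theta=1$. By \eqref{low} and \eqref{top},
$$
\bar B_{i,i+1}\equiv0\quad(i\le r-3),\qquad
\bar B_{r-2,r-1}\,dt=\bar\kappa\bar\Theta\,A^{-1}d\mu .
$$
If $\bar\kappa\bar\Theta=0$, item 3 of Lemma~\ref{lem:cont} gives $\bar B=0$. Then $\bar\Theta=1$ and $\delta=o(\Theta)\to0$, whence $\bar\kappa\ne0$. This is a contradiction.

So $\bar\kappa\bar\Theta\ne0$, and $\mu=w\,dt$ for a smooth $w\ge0$, $w\not\equiv0$. The function $w$ is independent of $\theta$, and it is positive in the quasi-uniform case. Moreover, $B^1/(\kappa\Theta)$ converges to a solution $B^\ast(\theta)$ of
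$$
B^\ast\perp B^0,\qquad B^\ast_{i,i+1}\equiv0\quad(i\le r-3),\qquad B^\ast_{r-2,r-1}=w/A .
$$
The left-hand sides define a linear map from skew matrices to $\mathbb R\times L^2(I)^{r-1}$. It is injective by Lemma~\ref{lem:cont}, and smooth in $\theta$. Thus $B^\ast$ is unique and, by the normal equations, smooth in $\theta$.

Since the attached points were arbitrary, eventually $\kappa\ne0$ on $U$, and $B^1/(\kappa\Theta)\to B^\ast$ uniformly. Inverting $B$, we obtain
\begin{equation}
\label{expansion}
\Omega=f\,(\Omega^0+\Theta\widetilde\Psi),\qquad
\widetilde\Psi\to\Psi:=-\Omega^0B^\ast\Omega^0\quad\mbox{uniformly on }U,
\end{equation}
where $f$ is a continuous function without zeros.

\emph{Step 4: closedness.}
Multiply $\Omega$ by a constant so that $f$ has mean $1$, and put $\tilde\phi=(f-1)/\Theta$. Both $\Omega$ and $\Omega^0$ are closed, so \eqref{expansion} gives
$$
d\tilde\phi\wedge\Omega^0=-d(f\widetilde\Psi)
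$$
in the sense of distributions. Because $2r\ge4$, exterior multiplication by $\Omega^0$ is injective on one-forms and has a smooth left inverse. From \eqref{necas} we get
$$
\|\tilde\phi\|_{L^2}\le C\|f\|_{L^2}\le C\bigl(1+\Theta\|\tilde\phi\|_{L^2}\bigr).
$$
As $\Theta\to0$, the functions $\tilde\phi$ are bounded in $L^2$, and $f\to1$ in $L^2$. A weak limit $\phi$ of $\tilde\phi$ satisfies $d\phi\wedge\Omega^0=-d\Psi$. Hence $\phi$ is smooth inside $U$, and
$$
\omega=\phi\,\Omega^0-\Omega^0B^\ast\Omega^0
$$
is a smooth closed two-form there.

\emph{Step 5: the companion.}
Regard $\omega$ as a form in the variables $(t,\theta)$, and pass to the coordinates $t$ and $u_i=y_\theta^{(i)}(t)$, $0\le i<2r$, in a thin tube around $y_\ast$. Put
$$
\vartheta_i=\gamma^{(i)}\cdot d\theta=du_i-u_{i+1}\,dt,
$$
with $u_{2r}$ given by the Euler-Lagrange equation, and write $\omega=\frac12\sum\omega_{ij}\,\vartheta_i\wedge\vartheta_j$.

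In this basis the matrix of $\Omega^0$ is the inverse of $(B^0_{ij})_{0\le i,j<2r}$. By Lemma~\ref{lem:cont}, its entries vanish for $i+j>2r-1$ and equal $\pm A$ for $i+j=2r-1$. Also $B^\ast_{ij}=0$ for $i+j<2r-3$. Multiplying the matrices, and changing the sign of $\omega$ if necessary, we find
\begin{equation}
\label{filtration}
\omega_{ij}=0\quad(i+j>2r+1),\qquad \omega_{r+1,r}=wA .
\end{equation}

By the Poincar\'e lemma, $\omega=d\chi$ in the tube. By \eqref{filtration}, $\omega$ restricts to zero on the convex fibres on which $t,u_0,\ldots,u_r$ are constant. Integrating along these fibres and subtracting an exact form, we may assume that $\chi$ restricts to zero on them as well. Then
$$
\chi=M\,dt+\sum_{i=0}^rp_i\,\vartheta_i
$$
for some smooth functions $M$ and $p_i$. Put $p_j=0$ for all other $j$, and let $\bar D$ denote differentiation along the extremals of $L$. We have $d\vartheta_i=dt\wedge\vartheta_{i+1}$, and $\omega$ contains no term $dt\wedge\vartheta_j$. Therefore
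$$
M_{u_j}=\bar Dp_j+p_{j-1},\qquad 0\le j<2r .
$$
It follows that $M$ depends only on $t,u_0,\ldots,u_{r+1}$, that $M_{u_{r+1}}=p_r$, and that the sum $\sum_j(-\bar D)^jM_{u_j}$ telescopes to zero. So the extremals of $L$ near $y_\ast$ are extremals of $M$. Finally, the coefficient of $\vartheta_{r+1}\wedge\vartheta_r$ in $d\chi$ is $\partial p_r/\partial u_{r+1}$. By \eqref{filtration}, $M_{u_{r+1}u_{r+1}}=wA$.
\end{proof}

\begin{theorem}[order barrier]
\label{thm:barrier}
Let $r\ge2$, and let the scalar Lagrangian $L$ be smooth near its extremal $y_\ast$, with $L_{u_ru_r}>0$.
\begin{enumerate}
\item Over every sufficiently small $U$ there are models with $h=O(N^{-1})$ and $\varepsilon=O(N^{-2})$.
\item If $L$ has no companion, then for each $U$ there are $c,h_0>0$ such that every model over $U$, on every time scale with $h\le h_0$, satisfies
$$
\varepsilon\ge c\,N^{-2}.
$$
\item The following are equivalent:
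\begin{enumerate}
\item over some $U$ there is a quasi-uniform sequence of models with $\varepsilon=o(N^{-2})$;
\item $L$ has a companion with positive weight;
\item over some $U$ there is a quasi-uniform sequence of models with $\varepsilon=O(N^{-4})$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 and (b)$\Rightarrow$(c) are Proposition~\ref{prop:con}, and (c)$\Rightarrow$(a) is trivial. If the bound in item 2 failed, there would be models with $h\to0$ and $N^2\varepsilon\to0$. Thus item 2 and (a)$\Rightarrow$(b) follow from Proposition~\ref{prop:nec}.
\end{proof}


\subsection{Lagrangians that break the barrier}
\label{sub:cla}

The classification rests on an algebraic lemma. We work on the plane $\xi+\eta+\zeta=0$ and put $\Sigma=(\xi^{2r}-\eta^{2r})/(\xi^2-\eta^2)$.

\begin{lemma}
\label{lem:poly}
Let $T\ne0$ be a real homogeneous polynomial on this plane, symmetric in $\xi,\eta,\zeta$, of degree $2r+s\le3r$. Suppose that
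\begin{equation}
\label{congr}
T\equiv b_0\,\zeta^s(\xi^{2r}+\eta^{2r})+b_1\,\zeta^{s+2}\,\Sigma \pmod{\zeta^{2r-1}},
\end{equation}
where $b_0=0$ if $s<0$, and $b_1=0$ if $s<-2$.
\begin{enumerate}
\item If $r\ge6$, then $s\le0$.
\item If $b_0=0$ and $s\le r-3$, then $r=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $b_0=b_1=0$, symmetry makes $T$ divisible by $(\xi\eta\zeta)^{2r-1}$, whose degree exceeds $3r$. So the affine function $l(i)=2(b_0r+b_1i)$ is not identically zero, and $s\ge-2$.

Suppose that $s\ge0$. Put $X=-\xi\eta$ and $n=r-s$, and write $T=\sum_{i\ge0}f_i\,\zeta^{s+2i}X^{r-i}$. The explicit formulas for the Chebyshev polynomials give
$$
\xi^{2r}+\eta^{2r}=\sum_{i=0}^r2r\beta_i\,\zeta^{2i}X^{r-i},\qquad
\zeta^2\Sigma=\sum_{i=0}^r2i\beta_i\,\zeta^{2i}X^{r-i},\qquad
\beta_i=\frac1{r+i}\binom{r+i}{2i}.
$$
Hence \eqref{congr} says that
\begin{equation}
\label{coef}
f_i=l(i)\beta_i\qquad\mbox{whenever }s+2i\le2r-2 .
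\end{equation}
On the other hand, $T$ is divisible by $\zeta^s$ and is a polynomial in the symmetric functions $X\zeta$ and $X+\zeta^2$. So $\sum f_ix^i$ is a linear combination of the polynomials $x^j(1+x)^{n-3j}$, $0\le3j\le n$. Therefore $f_i=0$ for $i>n$, and
\begin{equation}
\label{rel}
f_n=f_0,\qquad f_{n-1}=nf_0\ \ (n\ge1),\qquad
f_{n-2}=f_1+\tfrac12n(n-3)f_0\ \ (n\ge3).
\end{equation}

To prove item 1, let $r\ge6$ and $s\ge1$. There are four cases.

If $n=0$, then $f_1=f_2=0$, and \eqref{coef} gives $l\equiv0$.

If $n=1$, then $f_2=0$ and $f_0=f_1$. That is, $l(2)=0$ and $l(0)/r=r\,l(1)/2$. Since $l(0)=2l(1)$, again $l\equiv0$.

If $n\ge2$ and $s\ge2$, then \eqref{coef} holds for $i\le n$. We may take $f_0=1$, because $f_0=0$ would give $l(0)=l(n)=0$. Then $l(0)=r$ and $l(n)>0$, so $l(n-1)>r/n>1$. By \eqref{rel}, $\beta_{n-1}<n$. But $r\ge n+2$ implies
$$
\beta_{n-1}=\frac1{2n-2}\binom{r+n-2}{2n-3}\ge\frac{n(2n-1)}3\ge n .
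$$

If $s=1$, then \eqref{coef} holds for $i\le r-2=n-1$, and again we may take $f_0=1$. The values $f_0=1$ and $f_{r-2}=r-1$ determine $l(i)=r-i(2r-1)/(2r-3)$. Thus
$$
f_1=\frac{r(2r^2-5r+1)}{2(2r-3)},\qquad
f_{r-3}=\frac{(r-2)(2r-5)(4r-3)}{3(2r-3)},
$$
and
$$
f_{r-3}-f_1-\tfrac12(r-1)(r-4)=\frac{(r-3)(r-4)(2r-1)}{3(2r-3)}\ne0 ,
$$
contrary to \eqref{rel}. Every case is impossible, which proves item 1.

In item 2 we may take $b_1=1$. If $s\ge0$, then $f_0=0$, so $f_{n-1}=0$. This contradicts \eqref{coef}, since $n\ge3$. If $s=-2$, then $T=\Sigma$. Its values at $(1,-1,0)$ and $(1,0,-1)$ are $r$ and $1$, so it is not symmetric. If $s=-1$, then $T$ must be divisible by $\eta$, which forces $T=\zeta(\Sigma-\zeta^{2r-2})$. The symmetric polynomial $T/(\xi\eta\zeta)$ takes the values $-r$ and $-(2r-2)$ at the same two points. Hence $r=2$.
\end{proof}

\begin{theorem}[exceptions to the barrier]
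\label{thm:class}
Under the hypotheses of Theorem~\ref{thm:barrier}, suppose that $r\ge6$ or that $L_{u_ru_r}$ depends only on $(t,u_0)$. Then $L$ has a companion with positive weight if and only if, after a change of variables near $y_\ast$, its Euler-Lagrange expression is a constant multiple of one of the following:
\begin{enumerate}
\item $\Pi(H)z$, where $H=D^2+V(t)$ and $\Pi$ is a real monic polynomial of degree $r$;
\item $z''''+z'z''$, with $r=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Scale $L$ so that $A=1$. In the first case $\frac12(-1)^{r+1}z\,H\Pi(H)z$, reduced to order $r+1$ by integration by parts, is a companion. In the second case put $v=z'$ and
$$
M=\tfrac12(v'')^2-\tfrac34v(v')^2+\tfrac1{24}v^4 .
$$
On solutions of $v'''+vv'=0$ we have $\delta M/\delta v=\frac12vv''-\frac14(v')^2+\frac16v^3$. The derivative of this expression is $\frac12v(v'''+vv')=0$, so $E(M)=0$.

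\emph{Necessity, Step 1: the Jacobi operator.}
Change time so that $w=1$. Put $E=(-1)^rE(L)$ and $\alpha=\sqrt A$. Along $y_\theta$, let $J$ and $J_M$ be the linearizations of $E$ and of $(-1)^{r+1}E(M)$. Both are formally self-adjoint with leading coefficient $A$, and both annihilate $\gamma$. Hence $J$ is a right factor of $J_M$:
$$
\alpha^{-1}J_M\alpha^{-1}=H\hat J,\qquad \hat J=\alpha^{-1}J\alpha^{-1},
$$
with $H$ monic of second order. A monic self-adjoint operator has no subleading term, so $H=D^2+V$. Taking adjoints gives $H\hat J=\hat JH$.

A nonzero real self-adjoint operator commuting with $H$ has even order and constant leading coefficient. Subtracting multiples of powers of $H$ one at a time, we conclude that
\begin{equation}
\label{PH}
J=\alpha\,\Pi(H)\,\alpha,\qquad \Pi(x)=\sum_{j=0}^rc_jx^{r-j},\qquad c_0=1 .
\end{equation}
Add a constant to $V$ so that $c_1=0$. Then $rV$ is the coefficient of $D^{2r-2}$ in $\hat J$, and the $c_j$ are determined recursively by the lower coefficients. Thus $V$ and the $c_j$ are smooth functions of $(t,u_0,\ldots,u_{2r-1})$, and each $c_j$ is constant along extremals.

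\emph{Step 2: the third variation.}
Fix $\theta$. Along $y_\theta$ write $\dot f[z]=\sum f_{u_j}z^{(j)}$ for the linearization of a function $f$, and put $E''[v,z]=\sum E_{u_iu_j}v^{(i)}z^{(j)}$. Let $\psi=\log\alpha$. We claim that, for all $v$ and $z$,
\begin{align}
E''[v,z]={}&\bigl\{\dot\psi[z]\,Jv+J(\dot\psi[z]\,v)\bigr\}
+\Bigl\{\alpha\sum_{j<r}c_j\sum_{i<r-j}H^i\bigl(\dot V[z]\,H^{r-j-1-i}(\alpha v)\bigr)\Bigr\}\nonumber\\
&+\sum_{j=2}^r\bigl\{\dot c_j[z]\,\alpha H^{r-j}(\alpha v)\bigr\}+\bigl\{R[v,Jz]\bigr\},
\label{third}
\end{align}
with a bidifferential operator $R$. For a Jacobi field $z$, this is the derivative of \eqref{PH} with respect to $\theta$. The general case follows by division by $J$.

The operators $\dot\psi$, $\dot V$ and $\dot c_j$ have order at most $2r-1$. Since $D\dot c_j$ annihilates the $2r$-dimensional space of Jacobi fields, $\dot c_j$ is either zero or of order exactly $2r-1$.

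Assign to $v^{(i)}z^{(j)}$ the total order $i+j$ and the symbol $\xi^i\zeta^j$, and put $\eta=-\xi-\zeta$. Suppose that not all braces in \eqref{third} vanish identically, and let $2r+s$ be the largest total order among them. Up to factors depending on $t$, the braces of that order have the principal symbols
$$
\zeta^s(\xi^{2r}+\eta^{2r}),\qquad \zeta^{s+2}\Sigma,\qquad
\zeta^{s+2j}\xi^{2r-2j}\ \ (s+2j=2r-1,\ j\ge2),\qquad
\mbox{a multiple of }\zeta^{2r},
$$
respectively. The displayed exponent of $\zeta$ is at most $2r-1$ whenever one of the first three types occurs. These symbols therefore vanish to different orders at $\zeta=0$ and cannot cancel.

Consequently, at some $t$, the principal symbol $T$ of $E''$ is nonzero, has degree $2r+s$, and satisfies \eqref{congr}. The operator $E''[v,z]$ is symmetric in $v$ and $z$, and it is self-adjoint in $v$ for fixed $z$, because it comes from the third variation of the action. So $T$ is symmetric in $\xi,\eta,\zeta$. Its degree is at most $3r$, since
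\begin{equation}
\label{Epp}
E''[v,z]=(-1)^r\sum_{i,j,k\le r}(-D)^i\bigl(L_{u_iu_ju_k}v^{(j)}z^{(k)}\bigr).
\end{equation}

If $r\ge6$, item 1 of Lemma~\ref{lem:poly} shows that $\dot\psi$ contains no derivatives, for every $\theta$. So under either hypothesis of the theorem, $A$ depends only on $(t,u_0)$ near $y_\ast$. The substitution $z=\int\alpha\,dy$ then makes $A=1$ and keeps $w=1$. Up to a total derivative,
\begin{equation}
\label{semi}
L=\tfrac12u_r^2-W(t,u_0,\ldots,u_{r-1}).
\end{equation}

Apply the same analysis to \eqref{semi}. Now $\dot\psi=0$, so $b_0=0$, and $s\le r-3$ by \eqref{Epp}. If $r\ge3$, item 2 of Lemma~\ref{lem:poly} shows that all braces vanish. Thus $E''=0$ along every extremal near $y_\ast$. As $E-u_{2r}$ does not involve $u_{2r}$, the expression $E$ is affine. Subtracting $y_\ast$ from the unknown and using \eqref{PH}, we obtain the first normal form.

\emph{Step 3: the case $r=2$.}
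Let subscripts $0$ and $1$ denote partial derivatives in $u_0$ and $u_1$. For \eqref{semi} we have
$$
E=u_4+DW_1-W_0,\qquad Jv=v''''+(pv')'+qv,\qquad p=W_{11},\quad q=DW_{01}-W_{00}.
$$
By \eqref{PH}, $V=p/2$, and $c_2=q-\frac12D^2p-\frac14p^2$ is constant along extremals. The left-hand side of
\begin{equation}
\label{ident}
2Dq-D^3p-p\,Dp+p_1E=0
\end{equation}
vanishes on extremals and does not contain $u_4$. So \eqref{ident} is an identity near $y_\ast$.

The coefficient of $u_3$ in \eqref{ident} gives $p_0=3Dp_1$. Comparing the coefficients of $u_2$ and then of $u_1$ in this relation, we get $p=e(t)u_1+g(t,u_0)$ with $g_0=3e'$. Up to a total derivative, $W=\frac16eu_1^3+\frac12gu_1^2+Z(t,u_0)$. Hence
$$
q=3D(e'u_1)-Z_{00},\qquad E=u_4+pu_2+2e'u_1^2+g_tu_1-Z_0 .
$$
The coefficient of $u_1^2$ in \eqref{ident} is now $-2ee'$. So $e$ is constant, and $g=g(t)$.

If $e=0$, the coefficient of $u_1$ gives $Z_{000}=0$. Then $E$ is affine, and we obtain the first normal form as before.

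If $e\ne0$, substitute $z=ey+\int g\,dt$ and multiply $L$ by $e^2$. This reduces us to $e=1$, $g=0$, where \eqref{ident} reads
$$
Z_0+2Z_{00t}+2Z_{000}u_1=0 .
$$
Thus $Z_{000}=0$. Differentiating in $u_0$ gives $Z_{00}=0$, and then $Z_0=0$. Therefore $E=z''''+z'z''$.
\end{proof}

\begin{remark}
The additional hypothesis of Theorem~\ref{thm:class} cannot be dropped for $r=2$ or $r=3$. The extremals of $L=u_r\log u_r$ satisfy $y^{(r)}=e^p$, where $p$ is a polynomial of degree less than $r$. For $M=u_{r+1}^2/(2u_r)$ one finds $E(M)=\pm D^r\bigl(p''+\frac12(p')^2\bigr)$, which vanishes when $r\le3$. This $L$ is not equivalent to either normal form, because its Legendre coefficient depends on $u_r$. We do not know whether the hypothesis is needed for $r=4$ and $r=5$.
\end{remark}

\begin{corollary}
\label{cor:semi}
Let $L$ have the form \eqref{semi}, with $W_{u_1u_1u_1}=0$ if $r=2$. Suppose that $E(L)$ is not affine in $(u_0,u_1,\ldots)$ in any neighbourhood of any point $(t,y_\ast(t),y_\ast'(t),\ldots)$, $t\in I$. Then $\varepsilon\ge cN^{-2}$, with $c=c(U)>0$, for all models over $U$ on sufficiently fine time scales.
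\end{corollary}

\begin{proof}
The weight of a companion would be positive on a subinterval. There the normalizing changes of variables in the proof of Theorem~\ref{thm:class} are affine in $y$, and for $r=2$ they lead to the case $e=0$. So $E(L)$ would be affine near part of $y_\ast$. Hence there is no companion, and Theorem~\ref{thm:barrier} applies.
\end{proof}

For example, the corollary covers every solution of $y^{(2r)}=y^3$, and every solution of the stationary Swift--Hohenberg and extended Fisher--Kolmogorov equations $y''''+k_1y''+k_0y+y^3=0$.


\subsection{Time scales on which the basic problem is exact}
\label{sub:exa}

We now take $L=u_r^2$, whose extremals are the polynomials of degree less than $2r$. A \emph{symmetric biquadratic} is a nonzero symmetric polynomial $F(s,t)$ of degree at most two in each variable. Consider the condition
\begin{equation}
\label{E}\tag{E}
F(t,\rho(t))=0\ \mbox{ for all }t\in\mathbb T\setminus\{a\},\mbox{ for some symmetric biquadratic }F .
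\end{equation}
Complex coefficients may be allowed, since one can take real or imaginary parts. Hypothesis \eqref{H} is the special case $F=(s-a_1t-a_0)(t-a_1s-a_0)$.

In the next lemma polynomials are homogenized in each variable, so that their roots lie on the complex projective line $\mathbb P^1$.

\begin{lemma}
\label{lem:poncelet}
Assume \eqref{E}. Then $(t_k)$ extends to a sequence $(t_k)_{k\in\mathbb Z}$ in $\mathbb P^1$ with $F(t_k,t_{k+1})=0$ and with the following property. There is a skew-symmetric form $K$ of bidegree $(2r-1,2r-1)$ such that, for every $k\in\mathbb Z$, the form $K(t_k,\cdot)$ is nonzero and has the roots $t_{k-r+1},\ldots,t_{k+r-1}$, counted with multiplicity.
\end{lemma}

\begin{proof}
We start with an observation. Let $1\le m<r$, and let a symmetric biquadratic $G$ vanish at $(t_k,t_{k+m})$ for $0\le k\le N-m$. Then $G(x,\cdot)\not\equiv0$ for every $x\in\mathbb P^1$. Otherwise $G=l(s)l(t)G_1(s,t)$, with $l$ linear and $G_1$ bilinear. For all but at most three $k\in[m,N-m]$, the linear form $G_1(t_k,\cdot)$ would have the two roots $t_{k\pm m}$ and would vanish. At least two such $k$ exist, so $G_1=0$, which is absurd.

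In particular, $F(t_k,\cdot)$ has exactly the roots $t_{k\pm1}$ for $0<k<N$. We extend the sequence in both directions by this rule.

We claim that for each $m$ there is a symmetric biquadratic $F_m$ such that every $F_m(t_k,\cdot)$ is a multiple of the quadratic form with roots $t_{k\pm m}$. This is the classical mechanism of Poncelet's porism \cite{GH}.

Suppose first that the curve $F=0$ in $\mathbb P^1\times\mathbb P^1$ is smooth, hence of genus one. With the origin at a ramification point, its first coordinate is a M\"obius function $\varphi$ of the Weierstrass function $\wp$. The exchange of coordinates is an involution with a fixed point, so it has the form $u\mapsto-\eta-u$. The roots of $F(\varphi(u),\cdot)$ are then $\varphi(u\pm\eta)$, and $t_k=\varphi(u_0+k\eta)$ for some $u_0$.

The claim is invariant under M\"obius maps, so let $\varphi=\wp$ and $c=\wp(m\eta)$. The addition theorem shows that
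$$
F_m(s,t)=\bigl(st+c(s+t)+g_2/4\bigr)^2-(s+t+c)(4cst-g_3)
$$
has the required property. If $c=\infty$, take $F_m=(s-t)^2$.

A general $F$ is a limit of symmetric biquadratics with smooth curves. Since $F(x,\cdot)$ never vanishes identically, its roots depend continuously on the data. The corresponding sequences can thus be chosen to converge termwise to $(t_k)$. A limit of the normalized forms $F_m$ proves the claim.

By the opening observation, none of the forms $F_m(t_k,\cdot)$, $1\le m<r$, is zero. Take $K=(s-t)F_1\cdots F_{r-1}$.
\end{proof}

\begin{theorem}[exact time scales]
\label{thm:exact}
For each $r\ge2$ there is $N_0$ such that the following are equivalent for every finite time scale with $N\ge N_0$.
\begin{enumerate}
\item For some problem \eqref{P} of order $r$, all members of a nonempty open set of polynomials of degree less than $2r$ are regular extremals.
\item Condition \eqref{E} holds.
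\item Some problem \eqref{P} of order $r$ with quadratic Lagrangian has, for all boundary data, a unique minimizer, which is regular and is a polynomial of degree less than $2r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The boundary data determine a polynomial of degree less than $2r$, so item 3 implies item 1.

\emph{Item 2 implies item 3.}
For $r\le i\le N-r$, define $R_{ij}$ by
$$
\sum_jR_{ij}y_j=(-1)^r\,y[t_{i-r},\ldots,t_{i+r}].
$$
For $|i-j|\le r$ the entry $R_{ij}$ is nonzero and has the sign $(-1)^{i-j}$. With $K$ from Lemma~\ref{lem:poncelet}, form the symmetric matrix $\mathcal G_{jk}=\mathrm{sgn}(j-k)K(t_j,t_k)$.

If $i\ne k$, then on the points $t_{i-r},\ldots,t_{i+r}$ the $k$th column of $\mathcal G$ agrees with one of the polynomials $\pm K(\cdot,t_k)$. Hence $(R\mathcal G)_{ik}=0$. For $i=k$ we get
$$
d_i:=(R\mathcal G)_{ii}=2R_{i,i+r}K(t_{i+r},t_i)\ne0 .
$$
The symmetry of $R\mathcal GR^T$ means that $d_iR_{ji}=d_jR_{ij}$ for $r\le i,j\le N-r$. In particular $d_i/d_{i+1}>0$. The rows $Q_{ij}=R_{ij}/|d_i|$ can therefore be completed to a real symmetric matrix $Q$ with $Q_{ij}=0$ for $|i-j|>r$.

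The functional $S=\frac12y^TQy$ has the form \eqref{sum}. Its extremals are regular, and they are exactly the polynomials of degree less than $2r$. It remains to show that the block of $Q$ with $r\le i,j\le N-r$ is positive definite.

The leading principal minors of the corresponding block of $R$ are nonzero for every increasing sequence $(t_k)$. Indeed, a null vector would give a nonzero polynomial of degree less than $2r$ with $2r$ zeros. For equally spaced points these minors are positive, since the block is then a positive multiple of the Hessian of $\sum_k(y^{\nabla^r}(t_k))^2$. The increasing sequences form a connected set, so the minors are always positive. Sylvester's criterion now applies to $Q$.

\emph{Item 1 implies item 2.}
Apply Lemma~\ref{lem:disc} with $\tilde\gamma_k=\gamma(t_k)$, where $\gamma(t)=(1,t,\ldots,t^{2r-1})$. Put $K(s,t)=\Omega^{-1}(\gamma(s),\gamma(t))$. Call $k$ \emph{inner} if $r-1\le k\le N-r+1$. For inner $k$, the polynomial $K(t_k,\cdot)$ is nonzero, so by \eqref{iso} it has degree $2r-1$ and the simple roots $t_j$, $|j-k|<r$.

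Let $\mathcal R\subset\mathbb C^2$ be the set of pairs $(s,t)$ for which the four polynomials in $x$
$$
K(s,x),\qquad xK(s,x),\qquad K(t,x),\qquad xK(t,x)
$$
are linearly dependent. This symmetric set is defined by minors whose degrees are bounded in terms of $r$. For inner $j$ and $k$, dependence means that $K(t_j,\cdot)$ and $K(t_k,\cdot)$ share at least $2r-2$ roots. Thus
\begin{equation}
\label{neigh}
(t_j,t_k)\in\mathcal R\iff|j-k|\le1 .
\end{equation}

Let $F$ be the product of the distinct irreducible factors of $K$, other than $s-t$, whose zero sets lie in $\mathcal R$. Then $F(t,s)=\pm F(s,t)$. By B\'ezout's theorem, the components of $K=0$ that are not contained in $\mathcal R$ meet it in a number of points bounded in terms of $r$. Hence $F(t_k,t_{k+1})=0$ for all but a bounded number of $k$.

Now let $2r-2\le k\le N-2r+2$. Since $K(t_k,\cdot)$ has full degree and simple roots, and $(s-t)F$ divides $K$, the polynomial $F(t_k,\cdot)$ has exactly $\deg_tF$ roots, all simple and different from $t_k$. By \eqref{neigh} they belong to $\{t_{k-1},t_{k+1}\}$. For large $N$ both points are roots for some such $k$. So $\deg_tF=2$, and both are roots for every such $k$. Moreover, $F$ is symmetric because $F(t_k,t_k)\ne0$. We have proved \eqref{E} on the middle part $t_{2r-3},\ldots,t_{N-2r+3}$ of $\mathbb T$.

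Apply Lemma~\ref{lem:poncelet} to this part. Call the extended sequence $(\hat t_k)$ and the form $\hat K$. For large $N$, the polynomials $K(s,\cdot)$ and $\hat K(s,\cdot)$ are proportional for more than $4r-2$ values of $s$. Hence $K\partial_t\hat K-\hat K\partial_tK\equiv0$. The symmetric quotient $K/\hat K$ does not depend on $t$, so it is constant.

Suppose that $i\ge0$ and that $t_j=\hat t_j$ for $i<j\le i+2r-2$. Comparing the roots of $K(t_{i+r-1},\cdot)$ and $\hat K(t_{i+r-1},\cdot)$ gives $t_i=\hat t_i$. Induction, and the same argument at the right end, show that the two sequences agree for $0\le k\le N$. So \eqref{E} holds on all of $\mathbb T$.
\end{proof}

Condition \eqref{E} does not involve $r$. We finish by applying it to the lattices of the $q$-calculus and to time scales with a change of step.

\begin{corollary}[$q$-lattices]
\label{cor:q}
Let $r\ge2$ and $N\ge N_0$. The statements of Theorem~\ref{thm:exact} hold whenever the increasing sequence $(t_k)$ is a M\"obius image of $k$, of $(k+c_1)^2$, or of $c_1q^k+c_2q^{-k}$. This includes $t_k=q^k$ with $q>1$, and the Chebyshev points $t_k=-\cos(k\pi/N)$. The statements fail whenever the graininess takes two different values at least five times each.
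\end{corollary}

\begin{proof}
Condition \eqref{E} is invariant under M\"obius maps. On consecutive terms of the three sequences, the respective expressions
$$
(s-t)^2,\qquad (s-t)^2-2(s+t),\qquad s^2+t^2-(q+q^{-1})st
$$
are constant. The Chebyshev points correspond to $q=e^{i\pi/N}$.

If \eqref{E} holds and a value $d>0$ of the graininess occurs five times, then $F(t+d,t)$, which has degree at most four, vanishes identically. By symmetry, $F$ is a constant multiple of $(s-t)^2-d^2$. Hence no other value of the graininess can occur.
\end{proof}


\end{document}
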